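# Uniformity without the Hypersphere: Concentric Shells in Population-Normalized Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

To analyze linear projection heads, Gui, Ma and Zhong (2023) modify the SimCLR loss. Embeddings are no longer projected onto the unit sphere, and are divided by their root mean square norm instead. We ask what this loss does to a nonlinear head. Under weak augmentation, the optimal embedding distribution is a mixture of finitely many concentric spheres, whatever the cluster structure of the features.

We obtain two main results for embedding dimension $d\ge3$ and temperature $\tau$. First, there is a single sphere exactly when $\tau$ is at least an explicit threshold $\tau_d$, with $d\tau_d\to0.605\ldots$. In this regime the optimal head performs instance normalization by itself. Second, the number of spheres is $1+\min\{(d\tau)^{-1},\tau^{-2/3}\}$ up to absolute constants, for all $d$ and $\tau$. When $d^{-2}\ll\tau\ll d^{-1}$, the squared radii are asymptotically equally spaced and the count is $(1+o(1))/(2d\tau)$.

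## 1 Introduction

Contrastive learning (Chen et al., 2020) passes the output $h$ of an encoder through a projection head, or projector, to obtain an embedding $z\in\mathbb R^d$. Its loss has an alignment term, which pulls two views of one input together, and a uniformity term, which pushes independent inputs apart.

### 1.1 Uniformity under instance normalization

SimCLR compares embeddings by cosine similarity, so it only sees $z/\|z\|$. Wang and Isola (2020) showed that the uniformity term is then minimized by the uniform distribution on the sphere. The sphere itself is imposed by the normalization.

### 1.2 The unknown target of population normalization

Gui, Ma and Zhong (2023) base their theory of expansion and shrinkage on a different score,
$$\mathrm{sim}^*(z_1,z_2)=-\frac{\|z_1-z_2\|^2}{2\sqrt{\mathbb E\|z_1\|^2\,\mathbb E\|z_2\|^2}} .$$
They consider linear projectors, which cannot change the Gaussian mixture form of their features. Projectors used in practice are nonlinear, and under $\mathrm{sim}^*$ such a projector can choose any radial profile. This raises two questions.

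**Q1:** *Which embedding distribution does the population-normalized loss favor, and when is it the uniform distribution on the sphere?*

**Q2:** *When it is not, how does its structure depend on the dimension and the temperature?*

### 1.3 Our contributions

We study the population loss over unrestricted projectors, in the limit of weak augmentation.1. We show that the optimal distribution always lies on finitely many concentric spheres, which we call shells. We find the exact temperature above which there is only one.
2. We determine the order of the number of shells jointly in $d$ and $\tau$. There are two growth regimes, with a crossover at $\tau\asymp d^{-3}$. For $d^{-2}\ll\tau\ll d^{-1}$ we also find the leading constant and the spacing.

### 1.4 Paper organization

Section 2 reduces the problem to energy minimization. Section 3 answers Q1, Section 4 answers Q2, and Section 5 discusses earlier work. The appendices contain all proofs.

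### 1.5 Notations

Throughout, $d\ge3$, $a=d/2$ and $\gamma=(d-1)/2$. The vector $\theta$ is uniform on the unit sphere of $\mathbb R^d$, and $T$ is its first coordinate. We write $\varphi$ for the standard normal density and $\mathbb B_R$ for the centered ball of radius $R$. Positive constants $c,C$ may change from line to line and never depend on $d$ or $\tau$.

## 2 Nonlinear projectors place embeddings on shells

We keep the feature model of Gui, Ma and Zhong. A feature $h_0\in\mathbb R^p$ is drawn from a Gaussian mixture, although any distribution with a density will do. Given $h_0$, the views $h,h^+$ are independent $\mathcal N(h_0,\sigma_{\rm aug}^2I)$ vectors, and $h^-$ is an independent copy of $h$.

A projector is a measurable map $g:\mathbb R^p\to\mathbb R^d$ with $0<\mathbb E\|g(h)\|^2<\infty$. Put $z=g(h)/(\mathbb E\|g(h)\|^2)^{1/2}$, and define $z^\pm$ likewise. Their population loss is
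$$\mathcal L(g)=\frac{\mathbb E\|z-z^+\|^2}{2\tau}+\log\mathcal E_\tau(\mathrm{Law}(z)),\qquad \mathcal E_\tau(P)=\iint e^{-\|z-z'\|^2/(2\tau)}\,dP(z)\,dP(z').$$

**Proposition 2.1.** *Among distributions with unit second moment, $\mathcal E_\tau$ has a unique minimizer $P_\tau$. It is a finite mixture of uniform distributions on centered spheres. If $\sigma_{\rm aug}\to0$ and $\mathcal L(g)-\inf\mathcal L\to0$, then the law of $z$ converges to $P_\tau$ in 2-Wasserstein distance.*

The proof is in Appendix A.1. Let $N(d,\tau)$ be the number of shells of $P_\tau$, counting an atom at the origin as a shell.

## 3 High temperature restores the hypersphere

Define
$$H_d(y)=\mathbb E\big[(1+y(1-T))\,e^{y(2T-1)}\big].$$

**Theorem 3.1 (single-sphere phase transition).** *The equation $H_d(y)=1$ has exactly one positive root $y_d$. With $\tau_d=1/(2y_d)$, the distribution $P_\tau$ is uniform on the unit sphere if and only if $\tau\ge\tau_d$. Moreover, $\tau_d\le2/(d-3)$ for $d>3$, and*
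$$\lim_{d\to\infty}d\,\tau_d=\max_{1/2<t<1}\frac{2t-1}{-\log(1-t^2)}=0.605\ldots$$

The proof is in Appendix A.2. By Proposition 2.1, nearly optimal projectors have $\|z\|\to1$ exactly when $\tau\ge\tau_d$. In that case $\mathrm{sim}^*$ agrees in the limit with cosine similarity minus one. For example, the common choice $\tau=0.07$ lies in this regime for every $d\ge32$.

## 4 Low temperature splits the sphere into shells

### 4.1 A counting law for all dimensions and temperatures

**Theorem 4.1 (number of shells).** *There are absolute constants $c,C>0$ such that, for all $d\ge3$ and $\tau>0$,*
$$c\le\frac{N(d,\tau)}{1+\min\{(d\tau)^{-1},\ \tau^{-2/3}\}}\le C .$$

The proof occupies Appendices B.1 to B.6. The kernel has width $\sqrt\tau$, so one might expect $\tau^{-1/2}$ shells. The true number is much smaller when $d^{-2}\ll\tau\ll1$, and much larger when $\tau\ll d^{-2}$.

### 4.2 Precise spacing in high dimension

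**Theorem 4.2 (equal spacing).** *Let $d\to\infty$ with $d^{-2}\ll\tau\ll d^{-1}$. Then*
$$N(d,\tau)=\frac{1+o(1)}{2d\tau}.$$
*For each fixed $\epsilon>0$, consecutive radii $R<R'$ of $P_\tau$ with $R'\ge\epsilon$ satisfy $R'^2-R^2=(2+o(1))d\tau$, uniformly.*

The proof is in Appendix B.7.

**A heuristic explanation.** In high dimension, the potential of a shell of radius $R$ peaks inside the shell, near squared radius $R^2-d\tau$. It returns to its value on the shell near $R^2-2d\tau$, and the next shell forms there. At very low temperature the spacing is set instead by how quickly the disturbance caused by the outer boundary decays inward.

## 5 Discussion and related work

### 5.1 Implications and limitations

**Clusters created by the loss.** Below $\tau_d$, the support of the optimal distribution has $N(d,\tau)$ connected components, and this number does not depend on the data. Separation in embedding norm therefore need not reflect class structure.

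**Limitations.** We do not treat a fixed positive augmentation strength, finite samples or downstream accuracy. Shells are counted regardless of their mass, and inner shells can be very light. Outside the range of Theorem 4.2, we leave the leading constant of the growth law open.

### 5.2 Related work

**Spherical minimizers.** Besides Wang and Isola (2020), criteria for a single sphere are known for power-law and Riesz energies (Davies, Lim and McCann, 2021; Chafaï et al., 2024). Testing optimality only at the origin, as we do in Theorem 3.1, follows an idea used for bounded normal means (Berry, 1990) and vector Gaussian channels (Dytso et al., 2019).

**Counting support points.** The closest counting results concern Gaussian channels with amplitude constraint $A$. Deducing discreteness from analyticity is due to Smith (1971). Dytso et al. (2020) used complex zero counting to obtain $O(A^2)$ bounds, including for shells in fixed dimension.

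For the scalar channel, Abbott and Machta (2019) gave a heuristic derivation of the order $A^{4/3}$. Firdaus, Barletta and Dytso (2026) proved a lower bound of this order. The preprints arXiv:2612.10235 and arXiv:2612.25946 study the scalar support asymptotics by heat flow. Our exponent $\tau^{-2/3}$ is the counterpart of $A^{4/3}$, with $A=\tau^{-1/2}$. Converting a small local error into a bound on local gaps is also a step in that literature.

Theorem 4.1 concerns a different functional, with a free boundary, and its bounds match uniformly in the dimension. To our knowledge, the regime $1/(d\tau)$ and the crossover have no counterpart in earlier work. The classical tools we use are credited where they appear.

## A Proofs for Sections 2 and 3

From now on we multiply embeddings by $\tau^{-1/2}$. The kernel becomes $G(z)=e^{-\|z\|^2/2}$ and the second moment becomes $1/\tau$.

We write radial objects in terms of radii $r,s$, or of the squared coordinates $x=r^2/2$, $y=s^2/2$. A unit mass on the sphere of radius $s$ creates at radius $r$ the potential
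$$K(r,s)=e^{-(r-s)^2/2}\,\mathbb Ee^{-rs(1-T)}=e^{-x-y}\sum_{k\ge0}\frac{(xy)^k}{k!\,(a)_k},\tag{1}$$
where $(a)_k=\Gamma(a+k)/\Gamma(a)$.

### A.1 Proof of Proposition 2.1

The distributions with second moment at most $1/\tau$ form a weakly compact convex set. The energy is weakly continuous, and it is strictly convex because $\widehat G>0$. So the minimizer $P$ is unique, hence rotation invariant. The moment constraint is active, since dilation lowers the energy.

There is a Lagrange multiplier $\lambda\ge0$, and $\lambda>0$ because the unconstrained infimum is zero. Put $\nu=P/\lambda$ and $U=G*\nu$. The first variation gives $L>0$ such that
$$u(z):=U(z)-(L^2-\|z\|^2)\ge0,\qquad u=0\ \text{ on }\operatorname{supp}\nu.\tag{2}$$
By convexity, (2) is also sufficient for optimality. Since $U>0$, all radii in the support are less than $L$. They are zeros of a nonzero entire function of $x$, so there are finitely many.

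The law of $h_0$ is atomless, so some bounded measurable map sends it to $P_\tau$. Approximate this map in $L^2$ by bounded continuous maps. For each of these, the alignment term vanishes as $\sigma_{\rm aug}\to0$. Hence $\inf\mathcal L\to\log\mathcal E_\tau(P_\tau)$. Compactness and uniqueness give weak convergence of the embedding laws. All their second moments equal that of $P_\tau$, so the convergence holds in 2-Wasserstein distance. ∎

### A.2 Proof of Theorem 3.1

**Step 1: reduction to the origin.** Let $y=1/(2\tau)$. The function $x\mapsto K(x,y)$ has slope $-\beta$ at $x=y$, where $\beta=e^{-2y}\mathbb E[(1-T)e^{2yT}]>0$. Let $w$ be this function minus its tangent line at $y$. By (2), the sphere is optimal if and only if $w\ge0$. Direct evaluation shows that $w(0)\ge0$ is equivalent to $H_d(y)\le1$.

We claim that $w(0)\ge0$ suffices. With $p_k=e^{-y}y^k/(a)_k$,
$$e^xw'(x)=\sum_k(\beta+p_{k+1}-p_k)\,x^k/k!.$$
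The sequence $p_k-p_{k+1}=p_k(1-y/(a+k))$ is log-concave where it is positive, so the coefficients change sign at most twice. By Descartes' rule, $w'$ has at most two positive zeros, counted with multiplicity.

If $w(0)\ge0=w(y)$, then $w'(x_0)<0$ for some $x_0\in(0,y)$. Since $w'(\infty)=\beta>0$, the only zero of $w'$ beyond $x_0$ is $y$, and there is at most one before $x_0$. Thus $w\ge0$.

**Step 2: the root.** Integration by parts gives
$$2\gamma\,\mathbb E[Tf(T)]=\mathbb E[(1-T^2)f'(T)],\tag{3}$$
and therefore
$$H_d'(y)=\gamma^{-1}ye^{-y}\,\mathbb E[(1-T)(dT-\gamma+1)e^{2yT}].$$
The mean of $T$ under the weight $(1-T)e^{2yT}$ increases strictly from $-1/d$ to $1$. So $H_d$ first decreases from $H_d(0)=1$ and then increases to infinity, which gives a unique root.

This weighted mean is at most $\mathbb E[Te^{2yT}]/\mathbb Ee^{2yT}\le2y/d$. Hence $2y_d\ge\gamma-1$, which is the stated bound on $\tau_d$. Finally, Laplace's method gives
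$$\frac2d\log H_d\Big(\frac d{2\vartheta}\Big)\to\max_{|t|<1}\Big\{\frac{2t-1}{\vartheta}+\log(1-t^2)\Big\}.$$
The right side is positive for $\vartheta$ below the claimed limit and negative above it. ∎

## B Proofs for Section 4

### B.1 Preliminaries

Let $m(dz)=(2\pi)^{-d/2}dz$, with radial density $m(r)=r^{d-1}/(2^{a-1}\Gamma(a))$. Put
$$q(r)=L^2+d-r^2,\qquad\sigma=\nu-qm,\qquad\rho(r)=L(1+|L-r|).$$
Then $u=G*\sigma$. In radial form we write this as $u=K\sigma$.

**The radial kernel.** If $z\sim\mathcal N(z_0,I)$ and $\|z_0\|=r$, then $\|z\|$ has density
$$K(r,s)m(s)=(s/r)^\gamma\varphi(r-s)Q(rs),\qquad Q(t)=\mathbb E\big[(1-\tfrac W{2t})^{\gamma-1};\,W<2t\big],\tag{4}$$
where $W\sim\mathrm{Gamma}(\gamma,1)$. This follows by inserting the density of $T$ into (1).

The function $Q$ is increasing and takes values in $(0,1]$. By Markov's inequality, $Q(t)\ge\frac12e^{-2\gamma^2/t}$ for $t\ge2\gamma$. In particular, $Q$ is bounded below when $t\ge cd^2$. Also, $K(r,r)$ is decreasing and at least $e^{-r^2}$, while $r^{d-1}K(r,r)$ is increasing.

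**Total positivity.** For multisets $X,Y\subset[0,\infty)$ of equal size, let
$$D(X,Y)=\frac{\det[K(x_i,y_j)]}{\prod_{i<j}(x_j-x_i)(y_j-y_i)}.$$
By (1) and the Cauchy–Binet formula, this equals $e^{-\sum x_i-\sum y_i}$ times a positive combination of products of Schur polynomials, including a constant term. So $D$ extends continuously to repeated points and is always positive.

Let $V_Y$ be the span of $K(\cdot,y)$ for $y\in Y$, with $y$-derivatives at repeated points. Zeros are counted with multiplicity in $x\in[0,\infty)$. Positivity of $D$ has three consequences.

- A nonzero element of $V_Y$ has at most $|Y|-1$ zeros.
- If $|X|=|Y|-1$, the elements vanishing on $X$ are the multiples of $D(X+x,Y)\,\Pi_X(x)$, where $\Pi_X(x)=\prod_i(x-x_i)$ and $X+x$ is $X$ with $x$ added.
- If the points of $Y$ are distinct, the coefficients of such an element alternate in sign.

Note also that $K\mu$ vanishes on $Y$ exactly when the measure $\mu$ annihilates $V_Y$.

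**Lemma B.1.**

(a) *We have $U\le C^dL^2$, and $\nu(\mathbb B_R)\le C^dL^2m(\mathbb B_R)$ for $R\ge\sqrt d$. Also $1/\tau\le L^2\le C\max(d,1/\tau)$.*

(b) *Let $r_-\le r<r_+$ be the shells adjacent to $r>0$, when they exist. The shells up to $r_-$ and those from $r_+$ on contribute to $U(r)$ at most*
$$U(r_-)e^{-(r-r_-)^2/2}\quad\text{and}\quad U(r_+)e^{\gamma(r_+-r)/r-(r_+-r)^2/2},$$
*respectively. Every $r\le L/2$ is within $\max(2,2d/r)$ of a shell.*

(c) *Fix $\delta\in(0,1]$, let $L\ge1$, and let constants depend on $\delta$. For $r\ge\delta d$ we have $\nu([r,r+1])\le C\rho(r)m(r)$ and $U(r)\le C\rho(r)$. For $2\delta d\le r\le2L$ and complex $s$ with $\operatorname{Re}s\ge0$,*
$$|u(s)|\le C\rho(r)\,e^{C|s-r|+(\operatorname{Im}s)^2/2}.\tag{5}$$

*Proof.* (a) Since $U\le L^2$ on the support, every ball of radius $\sqrt d$ has mass at most $e^{2d}L^2$. Such a ball has volume at least one. Averaging over its center gives, for $f\ge0$,
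$$\int f\,d\nu\le e^{2d}L^2\int\sup_{w+\mathbb B_{\sqrt d}}f\ dw .$$
This yields the first two bounds. The total mass is $\int U\,dm\ge\frac34L^2m(\mathbb B_{L/2})$. So, for a small absolute $c$, either $cL<\sqrt d$ or at least half the mass lies outside $\mathbb B_{cL}$. This bounds $L^2$ from above. The lower bound holds because the support lies in $\mathbb B_L$.

(b) By positivity of the $2\times2$ minors, the ratio $K(r,s)/K(r_\pm,s)$ over the shells $s$ on the corresponding side is largest at $s=r_\pm$. Now apply (1) and (4). If no shell lay within the stated distance, then $U(r)\le(e^{-2}+e^{-1})L^2<\frac34L^2$, contrary to (2).

(c) By (4), $K\ge c/m(r)$ on $[r,r+1]^2$. Evaluating $U$ on a shell in this interval gives the mass bound. To bound $U(r)$, use (b) for the inner shells, and the mass bound with (4) for the outer ones.

It follows that $U(t)\le C\rho(r)e^{C|t-r|}$ for all $t\ge0$. For $t<\delta d\le r/2$ this comes from (a). Then (5) follows from $|U(s)|\le e^{(\operatorname{Im}s)^2/2}U(\operatorname{Re}s)$. ∎

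By (a), Theorem 4.1 is equivalent to $N\asymp1+\min(L^2/d,L^{4/3})$.

### B.2 A gap forces a large potential

Call $r$ *$k$-empty* if its distance from every shell is at least $1/k$. Set
$$\bar u(r)=\int_0^\infty u(s)e^{-(s-r)^2/4}\,ds.$$

**Lemma B.2.** *There is $C_0=C_0(\delta)$ such that, if $k\ge1$, $\max(2\delta d,C_0k)\le r\le L-1$, and $r$ is $k$-empty, then $\bar u(r)\ge e^{-C_0k^2}\rho(r)$.*

*Proof.* Fix a nonzero real Schwartz function $\eta$ with compactly supported Fourier transform, and put $F(t)=(1-t^2)\eta(Mt)^2$. Take $\|z_0\|=r$, $h=r/(2k)$ and $Y=(\|z\|^2-r^2)/2$. The function
$$f(z)=F(Y/h)\,2^{-d/2}e^{-\|z-z_0\|^2/4}$$
is nonpositive on $\operatorname{supp}\nu$. Hence
$$-\int f\,d\sigma\ge\mathbb E[F(Y/h)(q(r)-2Y)],\qquad z\sim\mathcal N(z_0,2I).$$
By (4), the density of $Y$ is at most $C/r$ everywhere and at least $c/r$ on $[-h,h]$. Also $q(r)\ge\max(4h,\rho(r)/2)$. For a large constant $M$, the range $|Y|\le h$ therefore dominates, and $-\int f\,d\sigma\ge c\rho(r)/k$.

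Next, $f$ is a superposition, with bounded total weight, of the functions $e^{i\omega\|z\|^2/2}2^{-d/2}e^{-\|z-z_0\|^2/4}$ with $|\omega|\le Ck/r$. A Gaussian integral shows that each of these equals $G*(\psi_\omega m)$, where
$$\psi_\omega(z)=(1+2i\omega)^{-d/2}\,G(z-z_0)\exp\Big(\frac{2i\omega}{1+2i\omega}\|z-z_0/2\|^2\Big).$$
For $s=\|z\|$ and $C_0$ large,
$$|\psi_\omega(z)|\le G(z-z_0)e^{4\omega^2(s+r/2)^2}\le G(z-z_0)e^{Ck^2+(s-r)^2/8}.$$
By (4), $|\int f\,d\sigma|\le C\sup_\omega\int|\psi_\omega|u\,dm\le e^{Ck^2}\bar u(r)$. ∎

### B.3 The lower bound

Lemma B.1(b), applied on $[L/4,L/2]$, gives $N\ge c\min(L,L^2/d)$. This suffices when $L/d$ is bounded. We may therefore assume that $L/d$ exceeds a large constant. We use a weighted energy estimate in the style of Agmon, with $\delta=1$.

**Step 1: near positivity.** For $0<b\le1$, let $\chi(z)=1/\mathbb Ee^{b\theta\cdot z}$ and $\sigma_\theta=\chi e^{b\theta\cdot z/2}\sigma$, a finite measure. Symmetrization gives
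$$\int\chi\,(G*\sigma)\,d\sigma=\mathbb E_\theta\iint\cosh\big(\tfrac b2\theta\cdot(z-z')\big)G(z-z')\,d\sigma_\theta\,d\sigma_\theta.\tag{6}$$
In one variable,
$$\cosh(bt/2)e^{-t^2/2}=e^{b^2/8}\int\cos(b\xi/2)e^{i\xi t}\varphi(\xi)\,d\xi.$$
Split this integral with a smooth cutoff in $b\xi$ that equals one on $[-1,1]$ and vanishes outside $[-\pi,\pi]$. The inner part is a positive definite function. After two integrations by parts, the remainder is bounded in absolute value by
$$\frac{Ce^{-1/(4b^2)}}{1+t^2}\le Ce^{-1/(4b^2)}\int\frac{e^{-(t-t')^2/2}}{1+t'^2}\,dt'.$$

Since $G$ is positive definite, translating its argument cannot increase $\iint G\,d|\sigma_\theta|\,d|\sigma_\theta|$. Now apply (6) to $|\sigma|$ and use $\cosh\ge1$. Because $u=0$ on $\operatorname{supp}\nu$, we obtain
$$\int\chi uq\,dm\le Ce^{-1/(4b^2)}\int\chi\,(G*|\sigma|)\,d|\sigma|.\tag{7}$$

**Step 2: locating the weight.** After normalization, the radial part of $\chi m$ is the law of $R/b$, where $R$ has density proportional to $t^{d-1}/\mathbb Ee^{tT}$. By (4), the logarithmic derivative of this density lies in $[2\gamma/t-1,\ 3\gamma/t-1]$. Consequently,
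$$\mathbb P(R\le\lambda\gamma)\le\lambda^{\gamma+1}\quad(\lambda\le1),\qquad \tfrac34e^{-(t-\gamma/2)_+}\le\mathbb P(R>t)\le e^{-(t-6\gamma)/2}.$$
In particular,
$$\mathbb P(t<R\le40t)\ge\tfrac12e^{-(t-\gamma/2)_+}\qquad(t\ge\gamma/4).\tag{8}$$

Put $c_1=1/6400$, $\epsilon=c_1/4$ and $b_0=\max\{\gamma/(4\epsilon L),L^{-1/3}\}$. By our assumption on $L/d$, the number $b_0$ is as small as we wish. Let $b\in[b_0,40b_0]$ and divide (7) by $\int\chi\,dm$. We use three estimates.

- For $r\ge d$, Lemma B.1(c) bounds $G*|\sigma|$ and $|\sigma|([r,r+1])/m(r)$ by $C(L^2+r^2)$. This region contributes at most $CL^4$ to the integral on the right.
- By Lemma B.1(a), the region $r\le d$ contributes at most $C^dL^4\,\mathbb P(R\le bd)\le L^4$ to that integral.
- The part of the left side where $q<0$ has absolute value at most $CL^4e^{-bL/4}$, and $bL\ge b_0^{-2}$.

Hence $\mathbb E[(uq_+)(R/b)]\le CL^4e^{-c_1/b_0^2}$.

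**Step 3: counting.** Integrate this bound against $db/b$ over $[b_0,40b_0]$. A radius $r$ receives the weight $r^{-1}\mathbb P(b_0r<R\le40b_0r)$. For $r\in[\epsilon L,2\epsilon L]$ we have $b_0r\ge\gamma/4$ and $(b_0r-\gamma/2)_+\le2\epsilon/b_0^2$. So (8) gives
$$\int_{\epsilon L}^{2\epsilon L}u\,dr\le CL^3e^{-c_1/(2b_0^2)}.$$
By (5), the same bound holds for the integral of $\bar u$ over the middle half $I$ of this interval.

Choose $k$ with $C_0k^2=c_1/(4b_0^2)$. By Lemma B.2, the $k$-empty points of $I$ have measure at most $CLe^{-c_1/(4b_0^2)}\le|I|/2$. Thus $2N/k\ge|I|/2$, and
$$N\ge cL/b_0\ge c\min(L^2/d,L^{4/3}).\qquad∎$$

### B.4 The upper bound for outer shells

Constants in this subsection may depend on $\delta$. Let $Z$ be the multiset containing each positive shell twice, and the origin once if it is a shell. By (2), $u$ vanishes on $Z$, so $\sigma$ annihilates $V_Z$.

**Lemma B.3.** *Let $\|X-Y\|$ be the Euclidean distance between the sorted vectors of radii. Then*
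$$e^{-\|X-Y\|^2/2}\le\frac{D(X,Y)}{\sqrt{D(X,X)D(Y,Y)}}\le1.$$

*Proof.* The upper bound is the Cauchy–Schwarz inequality. For the lower bound, continuity allows us to assume that each multiset has distinct positive points.

The kernel $p(r,s)=\varphi(r-s)Q(rs)$ is the symmetrized Bessel kernel. It is the time-one heat kernel of $\frac12\partial^2-V$, where $V(r)=\gamma(\gamma-1)/(2r^2)$ for $r>0$ and $V=+\infty$ otherwise. The Karlin–McGregor (1959) and Feynman–Kac formulas give
$$\det[p(r_i,s_j)]=\prod_i\varphi(r_i-s_i)\cdot\mathcal Q(X,Y),$$
$$\mathcal Q(X,Y)=\mathbb E\Big[e^{-\sum_i\int_0^1V(B_i(t))dt};\ B_1<B_2<\cdots\text{ on }[0,1]\Big],$$
where the $B_i$ are independent Brownian bridges from $r_i$ to $s_i$. Subtracting $\epsilon$ from every $s_i$ replaces $B_i(t)$ by $B_i(t)-\epsilon t$.

We claim that $\prod_i\varphi(r_i-s_i)\cdot\mathcal Q(X,Y-\epsilon)$ is log-supermodular in $(X,Y,\epsilon)$. Impose the potential and the ordering only on a dyadic time grid. The expression becomes an integral of a product of Gaussian transition densities, indicators $\mathbf 1\{w<w'\}$, and powers of $e^{-V(w-\epsilon t)}$. Each factor is log-supermodular, the last because $V$ is convex. Products and marginals of log-supermodular functions are log-supermodular (Karlin and Rinott, 1980). Dominated convergence as the grid is refined proves the claim.

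Let $\Phi=\log\det[p(r_i,s_j)]$ and $M_{ij}=\partial_{r_i}\partial_{s_j}\Phi$. The claim gives $M_{ij}\ge0$. The mixed derivative in $(r_i,\epsilon)$ gives $\sum_jM_{ij}\le1$, and the column sums are at most one by symmetry. So $\|M\|_{\rm op}\le1$. Integrating along the segment from $X$ to $Y$ in both arguments,
$$\Phi(X,X)+\Phi(Y,Y)-2\Phi(X,Y)\le\|X-Y\|^2.$$
The factors relating $e^\Phi$ to $D$ cancel in this expression. ∎

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and define
$$e_X(r)=K(r,r)^{-1/2}\sup\{|F(r)|:\|F\|_{\mathcal H}\le1,\ F=0\text{ on }X\}.$$
The Gram determinant formula gives
$$e_X(r)^2K(r,r)=\Pi_X(x)^2\,\frac{D(X+x,X+x)}{D(X,X)}.\tag{9}$$
For complex $s$, (1) gives $K(s,\bar s)=e^{2(\operatorname{Im}s)^2}K(|s|,|s|)$.

**Lemma B.4.** *Let $L\ge1$, and let $t,\zeta$ be radii with $2\delta d\le t\le2L$ and $|t-\zeta|\ge1$. If $X\subset Z+\zeta$, then $e_X(t)\ge c\,u(t)/\rho(t)$.*

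*Proof.* Every even entire function $F$ satisfies
$$\|F\|_{\mathcal H}^2\le\frac1\pi\int_{\operatorname{Re}s>0}\frac{|F(s)|^2}{K(s,\bar s)}\,d^2s.\tag{10}$$
This is a form of the Barut–Girardello norm formula. To check it, note that the functions $e^{-x}x^k$ are orthogonal for both sides, with squared $\mathcal H$-norm $k!(a)_k$. For the modified Bessel functions $\mathsf I,\mathsf K$ we have $\mathsf I_{a-1}(2x)\mathsf K_{a-1}(2x)\le1/(4x)$, since $a-1\ge\frac12$. So the right side of (10) for $e^{-x}x^k$ is
$$\int_0^\infty\frac{x^{2k+a-1}\,dx}{\Gamma(a)\mathsf I_{a-1}(2x)}\ge\frac4{\Gamma(a)}\int_0^\infty x^{2k+a}\mathsf K_{a-1}(2x)\,dx=k!(a)_k.$$

Now take $F(s)=u(s)(s^2-\zeta^2)\big(e^{-(s-t)^2/4}+e^{-(s+t)^2/4}\big)$, which vanishes on $X$. We have $K(|s|,|s|)\ge K(t,t)e^{-C|s-t|}$. Together with (5), this bounds the integrand in (10) by
$$C\rho(t)^2(t^2-\zeta^2)^2K(t,t)^{-1}e^{C|s-t|-|s-t|^2/2}.$$
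Since $|F(t)|\ge u(t)|t^2-\zeta^2|$, the lemma follows. ∎

**Proposition B.5.** *If $L\ge\max(4\delta d,L_0(\delta))$, then at most $C\min(L^2/d,L^{4/3})$ shells have radius at least $L/2$. Moreover, $N\le C(L^{4/3}+d^2)$.*

*Proof.* Put $k=(30/\delta)\min(L/d,L^{1/3})$ and $r_0=\max(2\delta d,C_0k)$, so that $k\ge1$ and $r_0\le L/2$. Fix a shell $r\ge r_0$. Let $L'=\sqrt{L^2+d}\le L+C$ be the zero of $q$.

**Step 1: a test function of one sign.** For $\zeta\in(r,L']$, form $X$ from $Z$ by removing both copies of $r$ and adding $\zeta$. Let $f_\zeta\in V_Z$ vanish on $X$, with $f_\zeta(r)=1$. It changes sign only at $\zeta$. Since $\sigma$ annihilates $V_Z$,
$$\nu(\{r\})=\int|f_{L'}|\,|q|\,dm.\tag{11}$$

For $\zeta<L'$, the function $f_{L'}-f_\zeta$ vanishes on $Z$ with one copy of $r$ removed, and it is positive at $L'$. It has no other zeros. Hence $f_{L'}\ge f_\zeta\ge0$ on $[r,\zeta]$.

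**Step 2: choosing $\zeta$.** Let $R=C_1k$, with $C_1$ large. There are two cases.

- If $[r+R,L-R-2]$ contains a $k$-empty point, let $r^*$ be the smallest one. Put $J=[r^*-R,r^*+R]$ and $\zeta=r^*+R+1$.
- Otherwise put $\zeta=L'$, $r^*=L'+1$ and $J=[r^*,r^*+1]$.

In both cases, $|f_{L'}|\ge|f_\zeta|$ and $|q|\ge c\rho$ on $J$, and
$$\int_Ju(t)\,dt\ge e^{-Ck^2}\rho(r^*).\tag{12}$$
In the first case (12) follows from Lemma B.2 and (5). In the second it follows from $u(t)\ge t^2-L^2$.

Put $\Lambda=r^*-r$. The shells cut $[r,\max(\zeta,\max J)]$ into pieces, and we let $S$ be the sum of their squared lengths. The $k$-empty points of this interval lie within $CR$ of its endpoints. So the pieces longer than $4/k$ have total length at most $CR$, and
$$S\le4\Lambda/k+Ck^2.$$

**Step 3: propagating inward.** For $t\in J$, we can obtain $X+t$ from $Z$ by moving points along two chains of consecutive shells, one from $r$ to $t$ and one from $r$ to $\zeta$. Sorted matching minimizes quadratic cost, so $\|(X+t)-Z\|^2\le2S$. By Lemma B.3 and (9),
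$$|f_\zeta(t)|\ge e^{-S}\,\frac{e_X(t)\sqrt{K(t,t)}}{e_X(r)\sqrt{K(r,r)}}\ge e^{-S}\,\frac{e_X(t)}{e_X(r)}\Big(\frac rt\Big)^\gamma.$$
Insert this into (11). Lemma B.4 and the bound $\nu(\{r\})\le C\rho(r)m(r)$ give
$$e_X(r)\ge\frac{c\,e^{-S}}{\rho(r)}\int_Ju(t)\Big(\frac tr\Big)^\gamma dt.$$

On $J$ we have $\gamma\log(t/r)\ge d(\Lambda-R)/(6L)$. Also $\rho(r)\le(1+\Lambda)\rho(r^*)\le ke^{\Lambda/k}\rho(r^*)$. With (12),
$$\log e_X(r)\ge-Ck^2-\frac{5\Lambda}k+\frac{d\Lambda}{6L}\ge-Ck^2.\tag{13}$$
The last step holds because either $k\ge30L/d$ or $k^3\ge L$.

**Step 4: counting zeros.** Let $R'\ge k$. If $\|F\|_{\mathcal H}\le1$ and $|s-r|\le3R'$, then
$$|F(s)|^2\le K(s,\bar s)\le e^{CR'^2}K(r,r).$$
Here we use the monotonicity of $K(r,r)$ and $r^{d-1}K(r,r)$ when $R'\le r/6$, and $K(r,r)\ge e^{-r^2}$ otherwise. By Jensen's formula and (13), at most $CR'^2$ shells lie within $R'$ of $r$.

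Taking $R'=k$ shows that $[r_0,L]$ contains at most $CkL$ shells. By Lemma B.1(b), there is a shell $r\in[r_0,r_0+C]$ whenever $r_0+C\le L/2$. Otherwise $L\le Cr_0$, and we use the outermost shell, which has radius at least $L-3$ by Lemma B.1(b) applied at $L-1$. Taking $R'=r$ bounds the number of remaining shells by $Cr_0^2\le C(d^2+k^2)$. ∎

### B.5 The upper bound by comparison with a lattice

We now work in squared coordinates, with $\ell=L^2/2$ and $q(y)=2(\ell+a-y)$. The next lemma adapts the classical separation and monotonicity arguments of Markov and Stieltjes.

**Lemma B.6.** *Let $0<x_1<\dots<x_n$ be the $n$ outermost shells. Let $\tilde\nu\ge0$ consist of finitely many atoms $\tilde y_1<\tilde y_2<\cdots$, more than $n$ in number. Suppose that $K(\tilde\nu-q_+m)$ has zeros $\tilde z_1\le\dots\le\tilde z_{2n}$ with $\tilde z_{2i}\le x_i$ for all $i$. Then $x_{i+1}>\tilde y_i$ for $i<n$.*

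*Proof.* We use Krein's theorem (Karlin and Studden, 1966, Chapter II). For a Chebyshev space of dimension $2n$ on a compact interval and a positive measure of infinite support, there is a unique positive measure with $n$ interior atoms that has the same integrals on that space. Apply it to $V_Y$ and $q_+m$ on $[0,\ell+a]$. Call the resulting measure $\nu_Y$ and its nodes $y_1(Y)<\dots<y_n(Y)$.

*The nodes increase with $Y$.* The function $K(\nu_Y-q_+m)$ has no zeros besides $Y$. Otherwise $\nu_Y-q_+m$ would annihilate a nonnegative function vanishing only at the nodes. Also, $K(\nu_Y-q_+m)$ is negative for large $x$, because $q_+m$ has mass beyond $y_n(Y)$.

Let $Y=Y_0+z$ and $Y'=Y_0+z'$, with $z<z'$. It follows that $K(\nu_{Y'}-\nu_Y)/\Pi_{Y_0}$ is positive at $z'$. The numerator combines at most $2n$ kernels and has $2n-1$ zeros. So the $2n$ nodes are distinct, the coefficients alternate, and the quotient is positive everywhere. The last coefficient is therefore positive, which gives $y_i(Y)<y_i(Y')$ for all $i$.

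*The nodes are separated.* Let $\mu\ge0$ agree with $\nu_Y$ on $V_Y$, and suppose it is not supported on the nodes. Then $\mu$ charges $[0,y_1)$ and each $(y_i,y_{i+1})$. To see this, integrate an element of $V_Y$ that has simple zeros at the nodes bounding the interval, double zeros at the other nodes, and no further zeros. For two bounding nodes, take this element from the subspace with one point of $Y$ removed.

Apply this to $\tilde\nu$ and $\tilde Y=(\tilde z_j)$ to get $y_i(\tilde Y)>\tilde y_i$. Apply it to $\nu+q_-m$ and $Y=(x_1,x_1,\dots,x_n,x_n)$ to get $x_{i+1}>y_i(Y)$. Monotonicity gives $y_i(Y)\ge y_i(\tilde Y)$. ∎

**Lemma B.7.** *There is an absolute $\kappa\in(0,1/20)$ with the following property. Let $0<\varepsilon\le\kappa$, $a\ge a_0(\varepsilon)$ and $\Delta=\varepsilon a$. Suppose that*
$$a\le\ell\le\kappa\Delta^3,\qquad\Delta+\ell/\Delta\le\kappa(\ell-x_*).$$
*If $n\le x_*/\Delta$ and there are at least $n$ positive shells, then the $n$ outermost satisfy $x_i\ge\frac34a+i\Delta$ for $2\le i\le n$.*

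*Proof.* **Step 1: the comparison measure.** Let $\nu_2$ put mass $\Delta\,q_+(y)m(y)$ at each $y=a+l\Delta$ with $l\ge1$, where $m(y)=y^{a-1}/\Gamma(a)$. In the variable $(y-a)/\sqrt a$, the moments of orders $0,1,2,3$ of $e^{-y}(q_+m-\nu_2)/q(a)$ tend to $1,0,1,0$ as $a\to\infty$. So they are matched by $e^{-y}\nu_1/q(a)$ for a positive two-point measure $\nu_1$ on $|y-a|\le2\sqrt a$.

Put $\tilde\nu=\nu_1+\nu_2$. Then $\tilde u=K(\tilde\nu-q_+m)$ has a fourfold zero at $0$. We show that it has sign $(-1)^j$ at every $x=j\Delta/2\in[\Delta,x_*]$.

**Step 2: the full lattice.** The density $p_x(y)=K(x,y)m(y)$ has mean $x+a$, variance $v=2x+a$, and characteristic function $(1-i\xi)^{-a}e^{i\xi x/(1-i\xi)}$. Put $\omega=2\pi/\Delta$ and $\alpha=v\omega^2$. Poisson summation gives
$$\frac{\Delta\sum_{l\in\mathbb Z}(qp_x)(a+l\Delta)-\int qp_x}{2(\ell-x)}=\sum_{l\ne0}(-1)^{jl}\Psi(l\omega),\tag{14}$$
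where $\Psi(\xi)=\int q(y)e^{i\xi(y-x-a)}p_x(y)\,dy/(2(\ell-x))$.

For $|\xi|\le v^{-1/3}$, expanding the characteristic function and its derivative gives
$$|\Psi(\xi)-e^{-v\xi^2/2}|\le Ce^{-v\xi^2/2}\Big(v|\xi|^3+\frac{v|\xi|}{\ell-x}\Big).$$
These errors sum to at most
$$Ce^{-\alpha/2}\Big(v\omega^3+\frac1{v\omega}+\frac{v\omega+1/\omega}{\ell-x}\Big)\le C\kappa e^{-\alpha/2}.$$
For $|\xi|>v^{-1/3}$, the characteristic function has modulus at most $(1+\xi^2)^{-2}e^{-cv^{1/3}}$. These terms and their Gaussian counterparts sum to at most $v^Ce^{-cv^{1/3}}=o(e^{-\alpha/2})$, since $\alpha\le C\kappa^{2/3}v^{1/3}$.

The main term is $\sum_{l\ne0}(-1)^{jl}e^{-\alpha l^2/2}$. For even $j$ it is at least $2e^{-\alpha/2}$. For odd $j$ it is at most $-e^{-\alpha/2}$, by Jacobi's product formula.

**Step 3: truncation.** An exponential tilt of $p_x$ is a rescaled density of the same family. Fourier inversion therefore gives
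$$p_x(y)\le Cv^{-1/2}e^{-t|y-x-a|+Cvt^2},\qquad0\le t\le\tfrac12.$$
Taking $t=\omega+v^{-1/2}$ shows that replacing $q$ by $q_+$ changes the left side of (14) by at most $Ce^{-c(\alpha+1)/\kappa}$.

For $y\le a+2\sqrt a$ and $x\ge\Delta$, the same bound gives $p_x(y)\le e^{-c(\varepsilon)v}$. So deleting the lattice points with $l\le0$ and adding $\nu_1$ changes (14) by at most $v^Ce^{-c(\varepsilon)v}=o(e^{-\alpha/2})$. For small $\kappa$, the claimed signs follow.

**Step 4: induction on $n$.** We have found zeros with $\tilde z_4=0$ and $\tilde z_{2i}\le(i-1)\Delta$ for $3\le i\le n$. The atoms of $\tilde\nu$ satisfy
$$\tilde y_i\ge a-2\sqrt a+(i-2)\Delta\ge\tfrac34a+(i+1)\Delta.$$
The assertion is empty for $n=1$. If it holds for $n-1$, then the $n$ outermost shells satisfy $x_i\ge(i-1)\Delta$ for $i\ge3$. Lemma B.6 then gives the assertion for $n$. ∎

### B.6 Completing the proof of Theorem 4.1

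The lower bound was proved in Appendix B.3. For the upper bound, take $\delta=\kappa/24$. In Cases 1 and 2, $d$ exceeds a large absolute constant.

**Case 1: $L\le4\delta d$.** If $\ell<a$, then $\tau>1/d$, and $N=1$ by Theorem 3.1. Otherwise apply Lemma B.7 with $\varepsilon=\kappa/4$ and $x_*=\ell-a/2$. If there were $n=\lfloor x_*/\Delta\rfloor$ positive shells, the outermost would exceed $\ell$, which is impossible. So $N\le CL^2/d$. The lemma then applies to all positive shells, and gives
$$\#\{\text{shells of radius at most }r\}\le2+Cr^2/d.\tag{15}$$

**Case 2: $4\delta d\le L\le c_2d^{3/2}$.** Take $x_*=\ell/2$ and a small absolute $\varepsilon$, and then choose $c_2$ so that $\ell\le\kappa\Delta^3$. If there were $\lfloor x_*/\Delta\rfloor$ positive shells, Lemma B.7 would put at least $\ell/(5\varepsilon a)$ of them at radius at least $L/2$. For small $\varepsilon$ this contradicts Proposition B.5. So $N\le CL^2/d$.

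In both cases, $L^2/d\le CL^{4/3}$.

**Case 3: $L\ge c_2d^{3/2}$, or $d$ is bounded.** For large $L$, Proposition B.5 gives $N\le CL^{4/3}$, and here $L^{4/3}\le CL^2/d$. If $L$ is bounded, then so is $d$. In that case $u(L+1)\ge1$, and $u$ is bounded on any fixed complex disc by Lemma B.1(a). Jensen's formula gives $N\le C$. ∎

### B.7 Proof of Theorem 4.2

By Lemma B.1(a), $\sqrt d\ll L\ll d$. Let $s\ge\epsilon L$ be a shell and put $\lambda=\gamma/s$, so that $1\ll\lambda\ll s$.

**Step 1: slopes.** Let $A(t)=\mathbb E[Te^{tT}]/\mathbb Ee^{tT}$. By (3) and (4), $\gamma A(t)\le t(1-A(t))\le\gamma$. For $r\in[s-3\lambda,s]$ and $s'\ge s/2$, this gives
$$\partial_r\log K(r,s')=s'-r-(1+o(1))\lambda.\tag{16}$$
For every $s'$, this derivative is at most $s'-r$, and $\partial_r^2\log K\ge-1$.

**Step 2: moving inward.** Assume that $(s,s+3\lambda/2)$ contains no shell, as is true for the outermost one. On $[s-\lambda/4,s]$, the potential of each shell beyond $s$ has logarithmic slope at least $\lambda/3$. That of every other shell has logarithmic slope at most $-\lambda/2$. All these potentials are therefore convex there. So $u$ is strictly convex on this interval, and $s$ is its only zero in it.

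We use repeatedly that $L^2-t^2\le(1+r-t)(L^2-r^2)$ for $t\le r\le L-1$. At $r=s-1$, the slope bound and Lemma B.1(b) show that all shells other than $s$ contribute $o(L^2-r^2)$. By (2), the shell $s$ contributes at least $(L^2-r^2)/2$.

Fix a small $\eta>0$. By (16), the potential of this shell at $s-t$ is larger by a factor $e^{\lambda t-t^2/2+o(\lambda^2)}$. So $u(s-t)>0$ for $\lambda/4\le t\le(2-\eta)\lambda$. On the other hand, $[s-(2+2\eta)\lambda,s)$ contains a shell, since otherwise Lemma B.1(b) contradicts (2) at $s-(2+\eta)\lambda$.

The next shell is thus at $s-(2+o(1))\lambda$, and it inherits the assumption of this step. Hence consecutive squared radii differ by $(2+o(1))d$.

**Step 3: counting.** The outermost radius is at least $L-3$, as noted in Appendix B.4. Combining Step 2 with (15) and letting $\epsilon\to0$ gives $N=(1+o(1))L^2/(2d)$.

It remains to show that $\tau L^2\to1$. The total mass of $\nu$ is at least $\int(L^2-r^2)_+\,dm=2L^2m(\mathbb B_L)/(d+2)$. By Lemma B.1(a), the share of $\mathbb B_{cL}$ tends to zero for small $c$. Each of the $O(d)$ shells $s\in[cL,(1-\eta)L]$ has mass at most $L^2/K(s,s)\le L^2m(s)e^{o(d)}$, so their total share tends to zero too. Hence $1/\tau=(1+o(1))L^2$. Undoing the rescaling proves the theorem. ∎
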